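# The iteration cost of absorption in local stochastic optimization with integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider local minimization over a connected set of $N$ lattice points, using a Monte Carlo oracle whose errors obey a known sub-exponential bound. Algorithms such as ADALINE are designed to be absorbed almost surely into the set of local minima, even when objective values are tied. We determine how many iterations, that is, changes of the incumbent, this guarantee costs in the worst case. Sampling within an iteration is unlimited, and no minimum gap between objective values is assumed. First, the minimax cost equals the value of a finite game on the feasible set. Second, on a cube of side $n\to\infty$ in fixed dimension $d\ge2$, the minimax expected number of iterations is $\ln N-\Theta(\ln\ln N)$, and the minimax probability of absorption follows a Gaussian profile of width $\sqrt{\ln N}$. Third, on such cubes the best gap-free probability of needing at least $k\ge e^2\ln N$ iterations is $\exp\{-\Theta(k\ln(k/\ln N))\}$ until $k$ reaches the treedepth, which is $\Theta(n^{d-1})$, where it drops to zero. For separable convex objectives on a cube whose side is a power of two, the minimax expected number is exactly $\frac d2\log_2 n$ in every dimension.

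**Keywords** Local stochastic optimization · Simulation optimization · Iteration complexity · Lower bounds · Treedepth

## 1 Introduction

We study the simulation optimization problem

$$\text{minimize } f(x):=\mathbb E[F(x,\xi)]\quad\text{subject to } x\in\mathcal X\subset\mathbb Z^d, \tag{Q}$$

where $f$ is accessible only through a stochastic oracle. Two feasible points are *neighbors* if they are at distance one. The goal is a point in

$$\mathcal L:=\{x\in\mathcal X: f(x)\le f(y)\text{ for every neighbor } y \text{ of } x\}.$$

For this problem, Ragavan, Hunter, Pasupathy and Taaffe [15] propose ADALINE. Each iteration tests the incumbent for local optimality and, if the test rejects, searches for a new incumbent. Their Theorem 2 states that the iterates are absorbed into $\mathcal L$ with probability one (w.p.1), though not necessarily into a single point. Their Theorem 3 bounds the probability of non-absorption at a large iteration $k$ by a quantity of order $\exp(-ck^{1+\gamma})$. Here $\gamma>0$ is set by the sample size schedule, and $c$ depends on the smallest nonzero gap between relevant objective values. The authors caution that iteration counts are a weak measure of efficiency, since an iteration may use arbitrarily many samples.

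We ask how far such a guarantee can be improved when this freedom is fully exploited. If the values of $f$ were promised to be distinct, an algorithm could sample until confidence intervals separate and then move once. The assumptions of [15] permit ties, however, and then this wait may never end. An absorbing algorithm must adopt points that it cannot certify, and some of them will turn out to be suboptimal. We determine how many.

### 1.1 Our approach and key results

Let $K$ be the iteration at which the iterates enter $\mathcal L$ for good. Define

$$I(\mathcal X):=\inf\sup\mathbb E[K],\qquad p(\mathcal X,k):=\inf\sup P\{K\ge k\},$$

with infima over absorbing algorithms and suprema over problems, as specified in Sect. 2. The set $\mathcal X$ is finite and connected, $N:=|\mathcal X|$, and $\mathcal B_n:=\{0,\dots,n-1\}^d$.

We first show that both quantities are exactly the values of a game in which a player must stay inside a shrinking connected set (Theorem 1). The optimal values are approached by a test-and-search algorithm that is absorbed into a single local minimum. Analyzing the game gives the following.

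(a) For fixed $d\ge2$ and $n\to\infty$, we have $I(\mathcal B_n)=\ln N-\Theta(\ln\ln N)$. Moreover, $p(\mathcal B_n,k)$ falls from one to zero along a Gaussian profile around $k=\ln N$ (Theorem 2). Absorption into the *global* minima of $N$ unrelated alternatives costs $\ln N-O(1)$ iterations, so settling for a local minimum saves only $\Theta(\ln\ln N)$.

(b) We have $p(\mathcal X,k)=0$ exactly when $k$ is at least the treedepth of $\mathcal X$. On $\mathcal B_n$ with fixed $d\ge2$, and for $k\ge e^2\ln N$ below the treedepth, $\ln(1/p)=\Theta(k\ln(k/\ln N))$ (Theorem 3). This is the best gap-free counterpart of the rate $k^{1+\gamma}$ in [15].

(c) An absorbing algorithm can use at most $\ln N+2$ iterations and sample only $O(\sqrt{dN}+d\ln N)$ distinct points, both in expectation (Theorem 4).

(d) For separable convex objectives on $\mathcal B_n$, with $n$ a power of two, the minimax expected count is exactly $\frac d2\log_2n$ (Theorem 5). For the mildly coercive problems of [15] on all of $\mathbb Z^d$, no gap-free bound holds at all (Corollary 1).

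The hard problems depend on the algorithm and have small gaps, so these results do not conflict with problem-dependent bounds. Theorem 6 makes the gaps explicit for algorithms that use the oracle efficiently. Our algorithms serve to establish sharpness. We do not claim that they minimize oracle calls.

### 1.2 Existing results

Locally convergent methods for (Q) include COMPASS [8], R-SPLINE [18] and ADALINE [15]. Nguyen et al. [13] bound the sample complexity of noisy optimization on graphs under convexity-type conditions. We know of no earlier minimax bounds on the number of incumbents that such methods must adopt.

Without noise, the query complexity of local search is well studied. Aldous [2] introduced the random warm start that we adapt in Theorem 4. Following Aaronson [1], Zhang [19] proved that $\Theta(\sqrt N)$ randomized queries are needed on $\mathcal B_n$ for fixed $d\ge4$. Deterministic query complexity is governed by a separation game that amounts to treedepth [3,11], and we borrow from [11] the idea of retaining the component that contains the best point. Brânzei and coauthors [5,6] trade queries against rounds of adaptivity. In these noiseless models, one round suffices when queries are unlimited.

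Forcing a consistent statistical method to retract its answer by successively smaller perturbations is an idea from formal learning theory; see Kelly and Mayo-Wilson [9,10]. We use it in Theorem 1, together with confidence-interval elimination [7]. Without the connectivity requirement, our game is the classical one behind the harmonic bounds for uniform task systems [4]. A related game on a line, with distance costs, appears in [14]. The contributions here are the exact reduction for local optimization and the sharp analysis of the connected game on the lattice.

## 2 Preliminaries

We collect notation, state the model, and define the game.

### 2.1 Notation, definitions, and useful results

We write $\mathrm{TV}$ for total variation distance, $\Phi$ for the standard normal distribution function, and $\bar F(x,m):=m^{-1}\sum_{i=1}^mF(x,\xi_i)$.

**Definition 1** A problem has *margin* $\Delta>0$ if every $x\notin\mathcal L$ has a neighbor $y$ with $f(y)\le f(x)-\Delta$.

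**Definition 2** The *treedepth* of a single point is 1. For a larger connected set $S$, it is $\mathrm{td}(S):=1+\min_{x\in S}\max_C\mathrm{td}(C)$, where $C$ ranges over the components of $S\setminus\{x\}$.

Treedepth does not increase on passing to a connected subset [12, Ch. 6]. We use two further standard facts.

**Lemma 1** *(Bernstein [17, Thm. 2.8.1]) There is an absolute constant $c_0>0$ such that the average of $m$ independent mean-zero variables $\varepsilon_i$ with $\mathbb E e^{|\varepsilon_i|}\le2$ exceeds $r$ in absolute value with probability at most $2\exp\{-c_0m\min(r^2,r)\}$.*

**Lemma 2** *(Records [16]) In a uniformly random permutation, the events that the $j$th entry exceeds all earlier entries are independent and have probabilities $1/j$.*

### 2.2 Standing assumptions

**Assumption 1** The set $\mathcal X$ is known, finite and connected, and $N\ge2$.

**Assumption 2** The error fields $\varepsilon_i(\cdot):=F(\cdot,\xi_i)-f(\cdot)$ are i.i.d. with mean zero, and $\mathbb E\exp(\sup_x|\varepsilon_i(x)|)\le2$.

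Assumption 2 is the noise model of [15], with a known bound on the noise scale normalized to one. A *problem* is any $f:\mathcal X\to\mathbb R$ together with such error fields.

An oracle call specifies a pair $(x,i)$ and returns $F(x,\xi_i)$, so common random numbers are allowed. An *algorithm* makes an infinite sequence of calls, adaptively and using an independent random seed. After $t$ calls it holds an *incumbent* $Y_t\in\mathcal X$. Its *iterates* $X_0,X_1,\dots$ are the incumbents with consecutive repetitions deleted. If there are finitely many, the last is repeated forever.

**Definition 3** An algorithm is *absorbing* if, on every problem, w.p.1 we have $Y_t\in\mathcal L$ for all large $t$.

Let $K:=\min\{k:X_j\in\mathcal L\text{ for all }j\ge k\}$. Let $K^-$ be the number of distinct iterates outside $\mathcal L$, and $K^+$ the total number of changes of the incumbent. For an absorbing algorithm,

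$$K^-\le K\le K^+ \quad\text{w.p.1}. \tag{1}$$

Intermediate points visited during a line search need not be declared incumbents. Lower bounds on $K^-$ therefore apply to iterations as counted in [15].

### 2.3 The deletion game

A *chain* is a sequence $\mathcal X=S_0\supsetneq S_1\supsetneq\dots\supsetneq S_j$ of nonempty connected sets. An adversary fixes a chain in advance and reveals one set at a time. A randomized player must always occupy a point of the current set. The initial position is free, and the *cost* is the number of moves. We also allow repeated sets, which the player ignores.

Call $h:\{0,1,\dots\}\to[0,\infty)$ *admissible* if $0\le h(j+1)-h(j)\le1$ for all $j$. The examples we need are $h(j)=j$ and $h(j)=\mathbb I\{j\ge k\}$. Define

$$v_h(\mathcal X):=\inf_{\text{strategies}}\ \max_{\text{chains}}\ \mathbb E\,h(\text{cost}).$$

## 3 An algorithm built from a game strategy

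Fix a strategy $\pi$ and $\eta\in(0,1)$. The algorithm runs in stages $s=1,2,\dots$, and stage $s$ uses the estimates $\bar F_s(x):=\bar F(x,2^s)$. Define $r_s>0$ by

$$c_02^s\min(r_s^2,r_s)=\ln(2^{s+1}N/\eta),$$

so that $r_s\to0$. Stage $s$ is *bad* if $|\bar F_s(x)-f(x)|>r_s$ for some $x\in\mathcal X$, sampled or not. By Lemma 1, this has probability at most $\eta2^{-s}$.

A point $x$ *passes the test* at stage $s$ if $\bar F_s(x)\le\bar F_s(y)+2r_s$ for every neighbor $y$.

> **Algorithm 1.** Start at the initial position $z_0$ of $\pi$. For $s=1,2,\dots$:
> 1. Bring the incumbent and its neighbors to $2^s$ observations each.
> 2. If the incumbent fails the test, bring all points to $2^s$ observations, advance Procedure EL through stage $s$, and adopt its proposal $z_s$.

### 3.1 Procedure EL: connected elimination

Procedure EL maintains a connected set $S$, initially $\mathcal X$, and an interval $[L(x),U(x)]$ for each $x\in\mathcal X$, initially $\mathbb R$. Its stage $s$ has three steps.

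1. Intersect each interval with $[\bar F_s(x)-r_s,\bar F_s(x)+r_s]$. If some intersection is empty, *restart*: keep only the stage-$s$ intervals, set $S=\mathcal X$, and begin a new play of $\pi$.
2. Let $w$ be the first minimizer of $U$ on $S$ in a fixed order, and put $u:=U(w)$. Replace $S$ by the component of $\{x\in S:L(x)\le u\}$ that contains $w$.
3. Present $S$ to $\pi$, and let $z_s\in S$ be the position of $\pi$.

**Lemma 3** *The proposal $z_s$ always passes the test at stage $s$.*

*Proof* We claim that after step 2, every $y\notin S$ adjacent to $S$ satisfies $L(y)>u$. Between restarts $L$ is nondecreasing, and $u$ is nonincreasing because $w$ is retained. The claim therefore persists for points removed at earlier stages. A point just removed and adjacent to the new $S$ has $L(y)>u$, since otherwise it would belong to the retained component.

Every neighbor $y$ of $z_s$, in $S$ or not, thus has $U(y)\ge u$. Hence

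$$\bar F_s(z_s)-r_s\le L(z_s)\le u\le U(y)\le\bar F_s(y)+r_s.\qquad\square$$

## 4 Minimax analysis

We begin by showing that the game captures the statistical problem exactly.

**Theorem 1** *For every admissible $h$,*

$$\inf_{\text{absorbing algorithms}}\ \sup_{\text{problems}}\ \mathbb E\,h(K)=v_h(\mathcal X).$$

*The same holds with $K^-$ or $K^+$ in place of $K$. The infimum is approached by Algorithm 1, which is absorbed w.p.1 into a single point of $\mathcal L$.*

*Proof* By (1), it suffices to prove the upper bound for $K^+$ and the lower bound for $K^-$.

*(Upper bound)* By Lemma 3, the incumbent at the end of stage $s$ passes that stage's test. By the strong law, w.p.1 every point outside $\mathcal L$ fails at all large stages. So Algorithm 1 is absorbing.

The iterates form a subsequence of $(z_s)$, where we regard Procedure EL as run on the full table of observations. Until the first restart, the sets presented to $\pi$ form a chain determined by that table, independently of the randomness of $\pi$. Each restart adds at most $N$ changes to $(z_s)$.

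A restart requires a bad stage between the previous restart (or stage 1) and the present stage, inclusive. Each stage belongs to at most two such ranges, so the expected number of restarts is at most $2\eta$. Thus $K^+<\infty$ w.p.1, and

$$\mathbb E\,h(K^+)\le\max_{\text{chains}}\mathbb E\,h(\text{cost of }\pi)+2N\eta .$$

*(Lower bound)* Fix an absorbing algorithm and $\eta>0$. We will choose positive numbers with $a_0=1/8$ and $a_{i+1}\le a_i/N$. For a chain $\sigma=(S_0,\dots,S_j)$, set $f_\sigma=0$ on $S_j$ and

$$f_\sigma(x):=a_i\,\mathrm{dist}_{S_{i-1}}(x,S_i),\qquad x\in S_{i-1}\setminus S_i,$$

where distance is measured along paths inside $S_{i-1}$. All values on $S_i$ are smaller than $a_i$, so each $x\in S_{i-1}\setminus S_i$ has a strictly better neighbor. For every extension $\sigma'$ of $\sigma$, we obtain

$$\mathcal L(f_\sigma)=S_j,\qquad 0\le f_\sigma\le\tfrac18,\qquad \|f_{\sigma'}-f_\sigma\|_\infty\le Na_{j+1}. \tag{2}$$

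Let $V_{x,i}$ be independent uniform variables on $[0,1]$. The oracle for $f_\sigma$ returns $1/4$ if $V_{x,i}\le\frac12+2f_\sigma(x)$, and $-1/4$ otherwise. Its mean is $f_\sigma(x)$ and its error is at most $3/8$, so Assumption 2 holds. Couple the runs on all $f_\sigma$ by using the same uniforms and the same seed.

Given $a_0,\dots,a_j$, choose $t_j$ so that $P\{Y_{t_j}\in S_j\}\ge1-\eta$ under $f_\sigma$ for every chain $\sigma=(S_0,\dots,S_j)$. This is possible because the algorithm is absorbing and there are finitely many chains. Then choose $a_{j+1}\le a_j/N$ with $2t_jNa_{j+1}\le\eta$. By (2), the runs on $\sigma$ and on any given extension agree through call $t_j$ with probability at least $1-\eta$.

We now define a strategy. The player draws the seed and the uniforms. Let $y_\sigma$ be $Y_{t_j}$ in the run on $f_\sigma$ if that point lies in $S_j$, and a fixed point of $S_j$ otherwise. The player starts at $y_{(S_0)}$ and stays in place until its position is deleted. It then moves to $y_\sigma$, where $\sigma$ is the chain revealed so far.

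Fix the adversary's chain $\sigma'$. With probability at least $1-2N\eta$, the points $y_\sigma$ for all prefixes $\sigma$ of $\sigma'$ are incumbents in the run on $f_{\sigma'}$. The deleted positions are distinct and lie outside $\mathcal L(f_{\sigma'})$, so on this event the cost is at most $K^-$. The cost never exceeds $N$. Hence

$$v_h(\mathcal X)\le\sup_{\text{problems}}\mathbb E\,h(K^-)+2N^2\eta .$$

Let $\eta\to0$. $\square$

Ties are needed only in the class on which the algorithm must be absorbing. Any chain can be extended to end in a single point without lowering its cost, and the final objective can then be perturbed slightly. So the hard problem itself may be taken to have distinct values and a unique local minimum. The proof also applies to any finite connected neighborhood graph.

The next two lemmas give general bounds on the game. Let $R_N$ be a sum of independent Bernoulli variables with means $1/2,1/3,\dots,1/N$, so that $\mathbb ER_N\le\ln N$.

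**Lemma 4** *(Random priorities) Suppose the player ranks the points uniformly at random and always occupies the highest-ranked survivor. Against any fixed decreasing sequence of nonempty sets, connected or not, the cost is stochastically at most $R_N$.*

*Proof* List the points so that every set is an initial segment. Each position is a record of this list, and no position is revisited. Apply Lemma 2. $\square$

**Lemma 5** *(Deletion probabilities) Let $(S_t)$ be a random chain adapted to a filtration $(\mathcal G_t)$ that is independent of the player. Suppose there are constants $q_t$ and events $E_t\in\mathcal G_{t-1}$ such that, on $E_t$,*

$$P\{x\notin S_t\mid\mathcal G_{t-1}\}\ge q_t\quad\text{for all }x\in S_{t-1}.$$

*Let $E:=\bigcap_tE_t$, and let $Z$ be a sum of independent Bernoulli variables with means $q_t$. Then every strategy satisfies*

$$\mathbb E[\text{cost}]\ge P(E)\sum_tq_t,\qquad P\{\text{cost}\ge k\}\ge P\{Z\ge k\}-P(E^c).$$

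*Proof* Condition on the player's randomness. Its position is deleted at step $t$ with probability at least $q_tP(E_t)$, which gives the first bound. Let $D_t$ indicate that the position is deleted at step $t$ or that $E_t$ fails. Then $P\{D_t=1\mid\mathcal G_{t-1}\}\ge q_t$, so $\sum_tD_t$ stochastically dominates $Z$. On $E$, the cost is at least $\sum_tD_t$. $\square$

If all points were mutual neighbors, local and global minima would coincide. Deleting points in random order would then match Lemma 4, giving the exact value $\mathbb ER_N$.

On a lattice, random deletion soon disconnects the set. A fixed network of connecting paths does not help, because the player can stand on it. We use a connecting network that can itself be thinned repeatedly.

Let $d\ge2$. Divide $\{0,\dots,2m\ell-1\}$ into $2m$ intervals of length $\ell$, called *lanes* and *lots* alternately, starting with a lane. A *block* is a product of $d$ lots, so there are $m^d$ blocks. For an integer $a$, define the *street set*

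$$\Gamma_i:=\{x\in\mathcal B_{2m\ell}:\text{ some coordinate is in a lane, and some coordinate is }\equiv a \bmod (2d)^i\}.$$

The street sets decrease with $i$ and are disjoint from the blocks.

**Lemma 6** *If $(2d)^i\le\ell$, then $\Gamma_i$ is connected and adjacent to every block. If the base-$2d$ digits of $a$ are independent and uniform then, given the lowest $i$ digits, each point of $\Gamma_i$ lies in $\Gamma_{i+1}$ with probability at most $1/2$.*

*Proof* The residue class $A$ of $a$ modulo $(2d)^i$ meets every lane and every lot. For each $t\in A$ lying in a lane, the slices $\{x:x_j=t\}$, $1\le j\le d$, are connected subsets of $\Gamma_i$. Slices with different $j$ intersect. Since $d\ge2$, the union of all these slices is connected.

Any other point of $\Gamma_i$ has one coordinate in a lane and a different coordinate in $A$. Moving the former within its lane reaches a slice without leaving $\Gamma_i$. So $\Gamma_i$ is connected.

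In a block, choose a point whose first coordinate is minimal and whose second coordinate is in $A$. Lowering its first coordinate by one gives a point of $\Gamma_i$.

Finally, each of the $d$ coordinates of a point matches the next digit of $a$ with probability $1/(2d)$. $\square$

We can now state the main result.

**Theorem 2** *Fix $d\ge2$ and let $N=n^d$. There are constants $c,C>0$, depending only on $d$, such that the following hold.*

1. *For all large $n$,*
$$\ln N-C\ln\ln N\le I(\mathcal B_n)\le\ln N-c\ln\ln N .$$
2. *For every $y\in\mathbb R$,*
$$\lim_{n\to\infty}p\big(\mathcal B_n,\lceil\ln N+y\sqrt{\ln N}\rceil\big)=1-\Phi(y).$$

*Proof* By Theorem 1, it suffices to analyze the game. We first construct a random chain in phases. Put

$$\theta:=\frac1{16d\ln(2d)},\qquad \nu_*:=(\ln n)^{1/(2d\theta)}.$$

*(One phase)* A phase starts from a cube of side $\nu\ge\nu_*$. Set

$$m:=\lfloor\nu^\theta\rfloor,\qquad \ell:=\lfloor\nu/(2m)\rfloor,\qquad J:=m^d,\qquad i_*:=\lfloor\log_{2d}\ell\rfloor .$$

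For large $n$, we have $m\ge2$ and $\max\{\sqrt\nu,\nu/(4m)\}\le\ell\le\nu^{1-\theta}$.

Shrink to a subcube of side $2m\ell$. It consists of $J$ blocks and the street set $\Gamma_i$ with $i=0$. For $j=J,J-1,\dots,2$, perform both of the following as a single step:

- Delete one of the $j$ surviving blocks, chosen uniformly.
- Toss an independent coin with success probability $2/j$. On success, if $i<i_*$, draw the next digit of $a$ and increase $i$ by one.

Then shrink to the last block, a cube of side $\ell$.

By Lemma 6, all these sets are connected. As long as $i<i_*$, step $j$ deletes each block point with probability $1/j$ and each street point with probability at least $(2/j)(1/2)=1/j$.

Let $H$ be the number of successful tosses. Then

$$\mathbb Ee^H\le\exp\Big\{2(e-1)\sum_{j=2}^Jj^{-1}\Big\}\le J^4\le\nu^{4d\theta}.$$

Also $e^{-i_*}\le e\,\ell^{-1/\ln(2d)}\le e\,\nu^{-8d\theta}$. Therefore

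$$P\{H\ge i_*\}\le e\,\nu^{-4d\theta}\le e(\ln n)^{-2}. \tag{3}$$

*(All phases)* Start with $\nu=n$ and repeat until the side falls below $\nu_*$. The side lengths are deterministic. Since $\ell\le\nu^{1-\theta}$, there are $O(\ln\ln n)$ phases.

Apply Lemma 5 with $q_t=1/j$ and $E_t=\{i<i_*\}$ at each step indexed by $j$. At the first and last step of each phase, take $q_t=0$ and let $E_t$ be the sure event. By (3), $P(E^c)=o(1/\ln n)$.

One phase contributes at most $1$ to $\sum q_t^2$. Its contribution to $\sum q_t$ lies between $\ln J-1$ and $\ln J$, and so equals $d\ln(\nu/\ell)+O(1)$. Telescoping gives

$$\sum_tq_t=\ln N+O(\ln\ln N),\qquad\sum_tq_t^2=O(\ln\ln N).$$

Lemma 5 now yields the lower bound in part 1.

Both $Z$ and $R_N$ are sums of independent Bernoulli variables with mean and variance $\ln N+O(\ln\ln N)$. By Lemmas 4 and 5,

$$P\{Z\ge k\}-o(1)\le p(\mathcal B_n,k)\le P\{R_N\ge k\}.$$

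The Lindeberg central limit theorem gives part 2.

The upper bound in part 1 requires a better strategy than random priorities. It is proved in Appendix A. $\square$

We turn to the tail of $K$, the quantity bounded in [15, Theorem 3].

**Theorem 3**

1. *We have $p(\mathcal X,k)=0$ if and only if $k\ge\mathrm{td}(\mathcal X)$.*
2. *Let $d,n\ge2$ and $N=n^d$. Then $n^{d-1}/(2d)\le\mathrm{td}(\mathcal B_n)\le2dn^{d-1}$, and for $1\le k<\mathrm{td}(\mathcal B_n)$,*
$$\Big(3+\frac{8d^2k}{\ln N}\Big)^{-2dk}\le p(\mathcal B_n,k)\le\Big(\frac{e\ln N}{k}\Big)^k .$$

*Proof (Part 1)* Initially, and whenever its position is deleted, let the player choose a point attaining the minimum in Definition 2 for the current set. The treedepth of the current set falls by at least one between successive choices. So the cost is at most $\mathrm{td}(\mathcal X)-1$.

Conversely, let the adversary delete a uniformly chosen point and retain a remaining component of largest treedepth. The treedepth falls by at most one, so this can be repeated $\mathrm{td}(\mathcal X)-1$ times. Lemma 5 gives $p(\mathcal X,k)\ge N^{-k}$ for $k<\mathrm{td}(\mathcal X)$.

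*(Part 2)* Write $\tau(m):=\mathrm{td}(\mathcal B_m)$. Removing the $d$ central slices gives $\tau(m)\le dm^{d-1}+\tau(\lfloor m/2\rfloor)$, and hence $\tau(m)\le2dm^{d-1}$.

For the reverse bound, repeatedly delete a point attaining the minimum in Definition 2 from the component with more than $m^d/2$ points. After at most $\tau(m)$ deletions no such component remains. Join each ordered pair of points by the path that corrects the coordinates in order. At least $m^{2d}/2$ of these paths meet a deleted point, and each point lies on at most $dm^{d+1}$ paths. Thus $\tau(m)\ge m^{d-1}/(2d)$.

Lemma 4 gives $p(\mathcal B_n,k)\le P\{R_N\ge k\}\le(\ln N)^k/k!$, which implies the stated upper bound.

For the lower bound, take $2\le m\le n$ and shrink to a cube of side $m^b$, where $b:=\lfloor\ln n/\ln m\rfloor$. Divide it into $m^d$ equal subcubes. Play the adversary of part 1 on these subcubes for $\tau(m)-1$ steps, retain one surviving subcube, and repeat inside it. Each of the resulting $b(\tau(m)-1)$ steps deletes any given survivor with probability at least $m^{-d}$. Since $\tau(m)\ge2$,

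$$b(\tau(m)-1)\ge\frac{\ln n}{2\ln m}\cdot\frac m{4d}\ge\frac{\sqrt m\,\ln N}{8d^2}.$$

Choose $m:=\min\{n,\lceil(2+8d^2k/\ln N)^2\rceil\}$. There are at least $k$ steps, by the display if $m<n$ and because $k<\tau(n)$ if $m=n$. Lemma 5 gives $p(\mathcal B_n,k)\ge m^{-dk}$, and $m\le(3+8d^2k/\ln N)^2$. $\square$

In fixed dimension $d\ge2$, about $d\ln n$ iterations thus suffice at any fixed confidence level. A single iteration budget that serves every confidence level must have order at least $n^{d-1}$.

Algorithm 1 samples all of $\mathcal X$ whenever a test rejects. Exhaustive sampling is not needed to attain the leading term in Theorem 2.

**Theorem 4** *For every $\mathcal X$ satisfying Assumption 1, there is an absorbing algorithm that, on every problem, has $\mathbb E[K^+]\le\ln N+2$ and samples $O(\sqrt{dN}+d\ln N)$ distinct points in expectation. The implied constant is absolute.*

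The algorithm and proof appear in Appendix B. On $\mathcal B_n$ with fixed $d\ge4$, this number of points has the order of the noiseless query complexity [19].

## 5 Illustration on two problem classes

### 5.1 Separable convex problems

Suppose $f(x)=\sum_jf_j(x_j)$ on $\mathcal B_n$, with each $f_j$ convex. Even on this class, the iteration count grows linearly in $d$.

**Theorem 5** *Let $d\ge1$ and $n\ge2$. Restrict both the supremum over problems and Definition 3 to separable convex objectives on $\mathcal B_n$. Then the minimax value of $\mathbb E[K]$ lies between $\frac d2\lfloor\log_2n\rfloor$ and $\frac d2\log_2n$. For $d=1$, the same bounds hold for unrestricted objectives.*

*Proof (Lower bound)* For chains of boxes, use

$$f_\sigma(x):=\sum_{i=1}^ja_i\,\mathrm{dist}_1(x,S_i), \tag{4}$$

where $\mathrm{dist}_1$ is $L_1$ distance. This function is separable and convex. A step toward $S_j$ increases no summand and lowers the last one by $a_j$. Since $\mathrm{dist}_1\le N-1$, the properties (2) hold. The lower bound proof of Theorem 1 therefore applies to the game restricted to boxes.

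Shrink to a cube of side $2^{\lfloor\log_2n\rfloor}$, and then repeatedly bisect one coordinate and retain a uniformly chosen half. This gives $d\lfloor\log_2n\rfloor$ steps with $q_t=1/2$. Apply Lemma 5.

*(Upper bound)* First let $d=1$, and identify the integer $x$ with $[x,x+1)$. When the current set is $[a,b)$, give the player's position the density

$$y\mapsto\frac1{2\ln2\cdot\max(y-a,\,b-y)},\qquad a\le y<b.$$

By coupling successive distributions maximally, the player moves with probability at most their total variation distance.

Shrinking the interval can only raise the density on what remains. Moving the left endpoint to $a'$ therefore costs at most the mass of $[a,a')$, which is at most

$$\int_a^{a'}\frac{dy}{2\ln 2\cdot(b-y)}=\frac12\log_2\frac{b-a}{b-a'}.$$

The right endpoint is symmetric, so the total cost telescopes to at most $\frac12\log_2n$. Theorem 1 gives the claim for $d=1$.

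For separable $f$, a point is a local minimum exactly when each coordinate is a local minimum of its $f_j$. Interleave $d$ copies of the one-dimensional algorithm along the coordinate axes, and combine their incumbents. The count $K^+$ is at most the sum of the $d$ individual counts. $\square$

For an algorithm with an oracle complexity guarantee, the hard problems have explicit margins.

**Theorem 6** *Let $n\ge2$ be a power of two and let $Q\ge1$. Suppose that, for every $\Delta\in(0,1]$ and every separable convex problem on $\mathcal B_n$ with margin $\Delta$, an algorithm satisfies $P\{Y_t\in\mathcal L\}\ge5/6$ for all $t\ge Q/\Delta^2$. Then, for each integer $1\le T\le d\log_2n$, there is such a problem with margin $(60dn\sqrt Q)^{-T}$ on which $\mathbb E[K^-]\ge T/4$.*

*Proof* Use $T$ random bisections, the objectives (4) with $a_j:=(60dn\sqrt Q)^{-j}$, and the two-valued oracle of Theorem 1. These objectives take values in $[0,1/8]$. The objective after $j$ bisections has margin $a_j$, and it differs from the final objective by at most $\delta_j:=2dn\,a_{j+1}$. Put $t_j:=\lceil Q/a_j^2\rceil\le2Q/a_j^2$.

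Under the $j$th objective, $Y_{t_j}\in S_j$ with probability at least $5/6$, and the next bisection is independent of the run. Hence $Y_{t_j}\in S_j\setminus S_{j+1}$ with probability at least $5/12$.

The oracle's success probabilities lie in $[1/2,3/4]$. Each call therefore contributes at most $\frac{16}3(2\delta_j)^2\le22\delta_j^2$ to the Kullback–Leibler divergence between the runs on the $j$th and the final objective. By Pinsker's inequality, their total variation distance through call $t_j$ is at most $(11t_j\delta_j^2)^{1/2}\le\sqrt{88}/60<1/6$.

Under the final objective, the same event thus has probability at least $1/4$. The sets $S_j\setminus S_{j+1}$, $0\le j<T$, are disjoint and avoid $\mathcal L=S_T$. Sum over $j$, and fix a chain that attains at least the average. $\square$

### 5.2 Mildly coercive problems on the whole lattice

Here we drop Assumption 1 and take $\mathcal X=\mathbb Z^d$. An objective is *mildly coercive* in the sense of [15] if, along every sequence tending to infinity, the best one-step change in $f$ has a negative limit inferior.

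**Corollary 1** *Suppose an algorithm is absorbing on all mildly coercive problems on $\mathbb Z^d$ that are bounded below. Then, for every $k$, the supremum of $P\{K\ge k\}$ over these problems is one.*

*Proof* Extend each objective (4) by $1+\mathrm{dist}_1(x,\mathcal B_n)$ outside $\mathcal B_n$, with no noise there. The extension is nonnegative, is mildly coercive, and has the same local minima. The lower bound proof of Theorem 1 is unchanged. By random bisection and Lemma 5, the supremum is at least $P\{\mathrm{Binomial}(d\lfloor\log_2n\rfloor,1/2)\ge k\}$. Let $n\to\infty$. $\square$

## A The second-order upper bound

We prove that every finite connected $\mathcal X\subset\mathbb Z^d$ satisfies

$$I(\mathcal X)\le G(N)+O(1),\qquad G(M):=\ln M-\frac{\ln(1+\ln M)}{32\ln(8d)}, \tag{5}$$

with a constant depending only on $d$. This completes the proof of Theorem 2.

We may assume that the chain ends in a single point. We specify a distribution on each set and couple successive distributions maximally. The expected cost is then the sum of the successive total variation distances.

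Write $u_T$ for the uniform distribution on $T$. The strategy runs in phases. A phase begins with distribution $u_S$ on a set $S$ of size $M\ge M_0$, where $M_0$ is large and depends only on $d$.

**A separator.** Let $r:=\lceil M^{1/(2d)}\rceil$. By averaging, there is a residue modulo $r$ such that the set $B$ of points of $S$ having some coordinate in that class satisfies $|B|\le dM/r$. Each component of $S\setminus B$ has at most $(r-1)^d\le\sqrt M$ points. Hence some union $A$ of these components satisfies $\big||A|-M/2\big|\le\sqrt M$.

Give weight $w(x)=\sqrt r$ to points of $B$ and weight $1$ to all others. Put $s(x)=1$ on $A$ and $s(x)=-1$ elsewhere.

**A potential.** For $a,b\ge0$ with $W:=a+b>0$, let

$$\zeta:=\frac{a-b}W,\qquad\psi(a,b):=\ln W+\frac{\zeta^2}{16}.$$

Write $\partial_1$ and $\partial_{-1}$ for the derivatives in $a$ and $b$. For $s,s'\in\{1,-1\}$, we have $\partial_s\zeta=(s-\zeta)/W$. Since $|\zeta|\le1$,

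$$\partial_s\psi=\frac{1+\zeta(s-\zeta)/8}W>0,\qquad
\partial_{s'}\partial_s\psi=\frac{(s-2\zeta)(s'-\zeta)-\zeta(s-\zeta)-8}{8W^2}\le0. \tag{6}$$

For nonempty $T\subseteq S$, evaluate these expressions at $(a,b)=(w(T\cap A),w(T\setminus A))$, and set

$$\Psi(T):=\psi,\qquad\mu_T(x):=w(x)\,\partial_{s(x)}\psi\quad(x\in T).$$

Because $\sum_{x\in T}w(x)(s(x)-\zeta)=0$, the measure $\mu_T$ is a probability distribution.

Let $T'\subseteq T$ be nonempty. By (6), both first derivatives are nondecreasing along the segment from the weight pair of $T$ to that of $T'$. Hence $\mu_{T'}\ge\mu_T$ on $T'$, and integrating along the segment gives

$$\mathrm{TV}(\mu_T,\mu_{T'})=\mu_T(T\setminus T')\le\Psi(T)-\Psi(T'). \tag{7}$$

For $T=S$, we have $W/M\to1$ and $\zeta\to0$ as $M\to\infty$, uniformly in $S$. Also $\mu_S\ge(1-|\zeta|/4)(M/W)\,u_S$. So for large $M_0$,

$$\mathrm{TV}(u_S,\mu_S)+\Psi(S)\le\ln M+\tfrac1{32}. \tag{8}$$

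**Cost of a phase.** The player uses the distributions $\mu$ until the first later set $T$ with $T\cap B=\emptyset$ or $|T|\le e^{-2}\sqrt r$. On that set it uses $u_T$, and the phase ends. For large $M_0$ a single point satisfies the second condition, so every phase ends.

If $T\cap B=\emptyset$, then $T$ lies in one component of $S\setminus B$, because $T$ is connected. In that case $\zeta=\pm1$, $\mu_T=u_T$, and $\Psi(T)=\ln|T|+1/16$. Otherwise $\Psi(T)\ge\ln\sqrt r\ge\ln|T|+2$. In both cases,

$$\Psi(T)-\mathrm{TV}(\mu_T,u_T)\ge\ln|T|+\tfrac1{16}.$$

By (7) and (8), the expected cost of the phase is at most

$$\ln(M/|T|)-\tfrac1{32}. \tag{9}$$

The set preceding $T$ has more than $e^{-2}\sqrt r$ points, and the last step costs at most one. So the expected cost is also at most

$$\ln M-\ln\sqrt r+4. \tag{10}$$

If $|T|>r^{1/4}$, then $1+\ln M\le8d(1+\ln|T|)$, and (9) is at most $G(M)-G(|T|)$. If $|T|\le r^{1/4}$, then (10) is at most $\ln(M/|T|)-(\ln M)/(8d)+4$. For large $M_0$, this too is at most $G(M)-G(|T|)$.

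Once fewer than $M_0$ points remain, the player uses uniform distributions. Since $\mathrm{TV}(u_T,u_{T'})\le\ln(|T|/|T'|)$ for $T'\subseteq T$, this costs at most $\ln M_0$. Summing over the phases and using $G\ge0$ proves (5). $\square$

## B Sampling few points: proof of Theorem 4

Use the stages and radii of Sect. 3. Once a point has been sampled, bring it to $2^s$ observations at every later stage $s$, and maintain its intersected interval $[L(x),U(x)]$. If an interval becomes empty, *abandon* the run and start Algorithm 1 with random priorities and fresh scenarios.

> **Algorithm 2.** Draw a uniform subset $R\subseteq\mathcal X$ of size $M:=\min\{N,\lceil\sqrt{dN}\rceil\}$. Set $S=R$ and rank its points at random. The incumbent $z$ is always the highest-ranked point of $S$. At stage $s$:
> 1. Remove from $S$ every $x$ with $L(x)>\min_SU$.
> 2. If no switch has occurred, sample the neighbors of $z$. If one of them, $y$, has $\bar F_s(y)<\bar F_s(z)-8r_s$, then *switch*: find by breadth-first search the component $C$ of $y$ in $\{x:\bar F_s(x)\le\bar F_s(y)+2r_s\}$, set $S=C$, and rank its points afresh.

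**Absorption.** If the run is abandoned, absorption follows from Theorem 1. Otherwise, w.p.1 every interval used contains the true value. Indeed, later intervals shrink to that value, and so they eventually miss any closed interval that excludes it. Assume that all intervals used are correct.

If no switch occurs, the incumbent is eventually constant. It has no strictly better neighbor, since such a neighbor would eventually trigger step 2.

Suppose a switch occurs, and put $f_R:=\min_Rf$. A minimizer of $f$ on $R$ survives step 1, so $f(z)-2r_s\le L(z)\le f_R+2r_s$. It follows that $\bar F_s(y)<f_R-3r_s$, and therefore

$$f(x)\le\bar F_s(y)+3r_s<f_R\quad\text{for all }x\in C. \tag{11}$$

A point $x\notin C$ adjacent to $C$ has $f(x)>\bar F_s(y)+r_s\ge f(y)$. Thus every minimizer of $f$ on $C$ belongs to $\mathcal L$. Step 1 eventually removes all other points of $C$.

**Counts.** Let $D:=|\{x:f(x)<f_R\}|$. The smallest rank in a uniform $M$-subset of $N$ ordered points has mean $(N+1)/(M+1)$. Hence $\mathbb E[1+D]\le N/M$.

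Consider the event that no stage is bad. On it, (11) gives $|C|\le D$. Before the switch, the sets $S$ follow an initial part of a sequence determined by $R$ and the observations, independently of the ranking. After the switch, they are independent of the fresh ranking. By Lemma 4 and Jensen's inequality, this event contributes at most

$$\ln M+1+\mathbb E\ln(1+D)\le\ln N+1$$

to $\mathbb E[K^+]$. It contributes at most

$$M+2d(1+\ln M)+(2d+1)N/M=O(\sqrt{dN}+d\ln N)$$

to the expected number of sampled points.

The complementary event has probability at most $\eta$. There are at most $2N$ changes before abandonment, and Algorithm 1 on fresh scenarios makes $O(N)$ changes in expectation. This event therefore adds $O(N\eta)$ to both counts. Taking $\eta$ to be a sufficiently small multiple of $1/N$ completes the proof. $\square$
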